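# Cerami Sequences and the Sandwich Theorem

Claude

*Autonomous unpublished manuscript*

A $C^1$ functional $G$ which is $\ge\alpha$ on a closed subspace $M$ and $\le\gamma$ on a closed complement $N$, one of the two being finite dimensional, has a Palais-Smale sequence. We ask whether it has a Cerami sequence. In general it does not, and in Hilbert space we measure the failure exactly. There is always a sequence which is Cerami up to a single Lagrange multiplier, and the best bound for the multiplier is $(\gamma-\alpha)/\omega$, where $\omega$ is the angle between $M$ and $N$. In Banach space we find all nonincreasing weights $\psi$ for which one can require $G'(u_k)/\psi(\|u_k\|)\to0$. For scalar semilinear equations at double resonance the answer is different. If the operator has compact resolvent and a unique continuation property, and the nonlinearity grows at most linearly, then the functional separates linking sets at every large scale, and it has a Cerami sequence. This is false for systems of two equations.

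## 1. Introduction

Let $E$ be a real Banach space, and let $M,N$ be nonzero closed subspaces such that
$$E=M\oplus N,\qquad \min(\dim M,\dim N)<\infty. \tag{1.1}$$
Suppose that $G\in C^1(E,\mathbb R)$ satisfies
$$G(w)\ge\alpha,\quad w\in M,\qquad\quad G(v)\le\gamma,\quad v\in N. \tag{1.2}$$
Here $\alpha\le G(0)\le\gamma$, so the bounds are in the wrong order for the saddle point theorem [7]. Nevertheless, the sandwich theorem of Silva [13] and Schechter [8] (cf. also [11]) provides a Palais-Smale (PS) sequence
$$G(u_k)\to c\in[\alpha,\gamma],\qquad G'(u_k)\to0 .$$
In applications one would rather have a *Cerami sequence* [1, 3], that is,
$$G(u_k)\to c,\qquad (1+\|u_k\|)G'(u_k)\to0. \tag{1.3}$$
If every such sequence has a convergent subsequence, $G$ is said to satisfy the Cerami condition at the level $c$.

Schechter [10] showed that a functional which separates linking sets, and has a finite minimax value, has a sequence with $G'(u_k)/\psi(\|u_k\|)\to0$ for every positive, nonincreasing, locally Lipschitz $\psi$ with $\int_0^\infty\psi=\infty$. This includes (1.3). For the geometry (1.2), however, [10, Theorem 5.2] has $\psi(d(u_k,M))$ in place of $\psi(\|u_k\|)$. Likewise, in the application [10, Theorem 6.3], the bounds on the nonlinearity give (1.2), and a further hypothesis is used to create linking before (1.3) is obtained. Other work on (1.2) uses sequences for which $(1+\|u_k\|)\|G'(u_k)\|$ is merely bounded; see the Cerami-like sequences of [12] and the strong Cerami condition in [5].

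This suggests two questions. Does (1.2) by itself produce a Cerami sequence? If not, does it do so for the semilinear functionals to which it is applied?

The first answer is no. The function
$$G(x,y)=\frac{y}{\sqrt{1+x^2}} \tag{1.4}$$
is bounded on the lines $y=\pm x$, while $(1+|x|)\,\partial G/\partial y\ge1$ everywhere. In Sections 2 and 3 we determine how much of (1.3) survives. In Hilbert space only one direction is lost, and we find the exact size of the loss.

The second answer is yes for scalar equations, under linear growth and unique continuation (Section 4). The bounds which appear to give only (1.2) force one of two linking geometries at each large scale. Hence the ordinary Cerami condition suffices for solvability. In Section 5 we show that this conclusion fails for systems, and that linear growth cannot be replaced by any higher power in the linking theorem. The remaining proofs occupy Sections 6–8.

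## 2. Sandwiches in Hilbert space

In this section $E$ is a Hilbert space satisfying (1.1), and derivatives are identified with gradients. The subspaces need not be orthogonal. Their angle $\omega\in(0,\pi/2]$ is given by
$$\cos\omega=\sup\{(v,w):v\in N,\ w\in M,\ \|v\|=\|w\|=1\}. \tag{2.1}$$
For $u\ne0$, let
$$\Theta(u)=\arcsin\frac{d(u,M)}{\|u\|}.$$
Then $\Theta=0$ on $M\setminus\{0\}$ and $\Theta\ge\omega$ on $N\setminus\{0\}$. On the open cone $\mathcal C=\{u\neq0:0<\Theta(u)<\omega\}$ we have $\Theta=\arctan(\|u_2\|/\|u_1\|)$, where $u_1,u_2\ne0$ are the components of $u$ in $M$ and $M^\perp$. Thus $\Theta$ is smooth there, and
$$\|\Theta'(u)\|=\frac1{\|u\|},\qquad(\Theta'(u),u)=0,\qquad u\in\mathcal C. \tag{2.2}$$
A continuous function on $[\alpha,\gamma]$ will always be extended to $\mathbb R$ by its values at the endpoints.

**Theorem 2.1.** *Let $G\in C^1(E,\mathbb R)$ satisfy (1.2), and let $\mu$ be a positive continuous function on $[\alpha,\gamma]$ such that*
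$$\int_\alpha^\gamma\frac{ds}{\mu(s)}\le\omega. \tag{2.3}$$
*Then there is a sequence with $G(u_k)\to c\in[\alpha,\gamma]$ such that either*

(a) $(1+\|u_k\|)G'(u_k)\to0$, *or*

(b) $u_k\in\mathcal C$, $\|u_k\|\to\infty$, *and for some $\beta\in(0,\mu(c)]$,*
$$\|u_k\|\,\big(G'(u_k)-\beta\,\Theta'(u_k)\big)\to0. \tag{2.4}$$

**Corollary 2.2.** *If $G\in C^1(E,\mathbb R)$ satisfies (1.2), then it has a PS sequence at a level $c\in[\alpha,\gamma]$ such that*
$$\lim_{k\to\infty}(1+\|u_k\|)\|G'(u_k)\|\le\frac{\gamma-\alpha}{\omega},\qquad (G'(u_k),u_k)\to0. \tag{2.5}$$

*Proof.* If $\alpha<\gamma$, take $\mu=(\gamma-\alpha)/\omega$ and use (2.2). If $\alpha=\gamma$, take $\mu=1/j$ for $j=1,2,\dots$ and select a diagonal sequence. □

For orthogonal subspaces the bound is $2(\gamma-\alpha)/\pi$. The next theorem shows that neither (2.3) nor (2.5) can be improved, whatever the splitting.

**Theorem 2.3.** *Let $\alpha<\gamma$, and let $\mu$ be a positive continuous function on $[\alpha,\gamma]$ with $\int_\alpha^\gamma ds/\mu(s)\ge\omega$. Then there is a $G\in C^1(E,\mathbb R)$ such that $\alpha\le G\le\gamma$ on $M\cup N$ and*
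$$(1+\|u\|)\|G'(u)\|\ge\mu(G(u)),\qquad u\in E. \tag{2.6}$$
*If $\mu$ is constant, $G$ can be taken to be $C^\infty$.*

If the integral exceeds $\omega$, we may apply this theorem to $(1+\varepsilon)\mu$. Hence (2.3) is necessary, as well as sufficient, for the conclusion of Theorem 2.1 to hold for all $G$ satisfying (1.2).

*Remark 2.4.* According to [10, Remark 6.2], the decisive property of a Cerami sequence in the applications of that paper is $(G'(u_k),u_k)\to0$. By (2.5), this property does follow from (1.2). Alternatives involving a multiplier also occur in the bounded mountain pass lemma [9]. There the multiplier is attached to the radial direction, whereas in (2.4) it is attached to an angular one.

## 3. Other weights

Now let $E$ be any Banach space satisfying (1.1).

**Theorem 3.1.** *There is a $G\in C^\infty(E,\mathbb R)$, bounded on bounded sets and on $M\cup N$, such that*
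$$\inf_{u\in E}\,(1+\|u\|)\|G'(u)\|>0. \tag{3.1}$$
*In particular, $G$ satisfies (1.2) and the Cerami condition at every level, but it has no critical point.*

*Proof.* Choose nonzero $p,q\in E^*$ with $p=0$ on $M$ and $q=0$ on $N$. Substitute $x=p(u)+q(u)$ and $y=p(u)-q(u)$ in (1.4). Then $|G|<1$ on $M\cup N$. If $p(e)=1/2$ and $q(e)=-1/2$, then $(G'(u),e)=(1+x^2)^{-1/2}$, and (3.1) follows. □

**Theorem 3.2.** *Let $\psi$ be positive and nonincreasing on $[0,\infty)$. The following are equivalent.*

(a) *For all $\alpha\le\gamma$, every $G\in C^1(E,\mathbb R)$ satisfying (1.2) has a sequence such that*
$$G(u_k)\to c\in[\alpha,\gamma],\qquad G'(u_k)/\psi(\|u_k\|)\to0.$$

(b) $\sup_{r>0}r\psi(r)=\infty$.

Thus, for sandwiches, (b) takes over the role of $\int_0^\infty\psi=\infty$. Cerami's weight just fails to satisfy it.

*Remark 3.3.* Theorem 3.1 shows that $d(u_k,M)$ cannot be replaced by $\|u_k\|$ in [10, Theorem 5.2]. It also shows that [10, Theorem 5.4] needs to be amended. Our functional satisfies hypothesis (5.19) of that theorem for all $R$, with fixed constants, but violates the conclusion for $\psi(r)=1/(1+r)$. The argument given there concerns the weight $\psi(d(u_k,B))$, and the set $B$ is unbounded.

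## 4. Some applications

Let $\Omega\subset\mathbb R^n$ be a domain. Let $A$ be a selfadjoint operator on real $L^2(\Omega)$ with compact resolvent and distinct eigenvalues $0<\lambda_0<\lambda_1<\cdots$. In this section and the next, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$. The space $D=D(A^{1/2})$, with norm $\|u\|_D=\|A^{1/2}u\|$, is compactly embedded in $L^2(\Omega)$.

Fix $\ell\ge0$. Let $N$ be the sum of the eigenspaces of $\lambda_0,\dots,\lambda_\ell$, and let $M=N^\perp\cap D$. We consider
$$Au=f(x,u),\qquad u\in D, \tag{4.1}$$
where $f$ is a Carathéodory function with primitive $F(x,t)=\int_0^tf(x,s)\,ds$. For real constants $a_j,b_j$ and $t^\pm=\max(\pm t,0)$, put
$$q_j(t)=a_j(t^-)^2+b_j(t^+)^2,\qquad J_j(u)=\|u\|_D^2-\int_\Omega q_j(u)\,dx,\qquad j=1,2.$$
Our hypotheses are as follows.

**(A)** $|f(x,t)|\le C|t|+W(x)$, where $W\in L^2(\Omega)$.

**(B)** $J_1\le0$ on $N$, $J_2\ge0$ on $M$, and there are $W_1,W_2\in L^1(\Omega)$ such that
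$$q_1(t)-W_1(x)\le2F(x,t)\le q_2(t)+W_2(x). \tag{4.2}$$

**(U)** No nonzero element of $N$ vanishes on a set of positive measure.

Hypothesis (B) covers the bounds (6.31) of [10, Theorem 6.3]. It also covers the classical double resonance $q_1=\lambda_\ell t^2$, $q_2=\lambda_{\ell+1}t^2$. It implies $a_1\le a_2$ and $b_1\le b_2$. The quotient $F/t^2$ need not have limits, and the eigenvalues may be multiple.

Hypothesis (U) holds when $A$ is a realization of $-\Delta+a(x)$ with $a\in L^\infty_{\rm loc}(\Omega)$. Indeed, $N\subset H^{2,2}_{\rm loc}(\Omega)$, so if $v\in N$ vanishes on a set $Z$, then $Av=0$ a.e. on $Z$. The same follows for every polynomial in $A$ applied to $v$, and hence for each eigencomponent of $v$. But an eigenfunction cannot vanish on a set of positive measure [4].

The solutions of (4.1) are the critical points of the $C^1$ functional
$$G(u)=\|u\|_D^2-2\int_\Omega F(x,u)\,dx$$
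on $D$. By (B), it satisfies (1.2) with
$$\alpha=-\int_\Omega W_2\,dx,\qquad\gamma=\int_\Omega W_1\,dx. \tag{4.3}$$

We first bend $M$ and $N$ slightly. (For other nonlinear splittings in problems with jumping nonlinearities, cf. [6].) The gradients
$$J_j'(u)=2u-2A^{-1}(b_ju^+-a_ju^-) \tag{4.4}$$
are positively homogeneous and Lipschitz continuous on $D$. Let $L>0$ be a Lipschitz constant for both, let $\kappa=1/(2L)$, and define
$$S(v+w)=v-\kappa J_1'(v)+w+\kappa J_2'(w),\qquad v\in N,\ w\in M.$$
The map $S-I$ has Lipschitz constant at most $1/\sqrt2$. Hence $S$ is a positively homogeneous, bi-Lipschitz homeomorphism of $D$. In the case of classical double resonance it maps each of $M,N$ onto itself. Taylor's formula and (B) give
$$J_1(Sv)\le-\frac\kappa2\|J_1'(v)\|_D^2,\quad v\in N,\qquad J_2(Sw)\ge\frac\kappa2\|J_2'(w)\|_D^2,\quad w\in M. \tag{4.5}$$
In particular,
$$G\le\gamma\ \text{ on }SN,\qquad G\ge\alpha\ \text{ on }SM. \tag{4.6}$$

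**Theorem 4.1.** *Assume (A), (B), and (U). Then there are $\varepsilon,R_0>0$ such that for each $R\ge R_0$ at least one of the following holds.*

(a) *There is an open neighborhood $U$ of $0$ in $N$, contained in $\{\|v\|_D<R\}$, such that $G(Sv)\le-\varepsilon R^2$ on the boundary $\partial U$ of $U$ in $N$.*

(b) *There is an $r\in(0,R]$ such that $G(Sw)\ge\varepsilon R^2$ for all $w\in M$ with $\|w\|_D=r$.*

*Proof.* Otherwise there are $\varepsilon_k\to0$ and $R_k\to\infty$ for which both statements fail. Put
$$G_k(u)=R_k^{-2}G(R_ku),\qquad F_k(x,t)=R_k^{-2}F(x,R_kt).$$
By (A),
$$|F_k(x,s)-F_k(x,t)|\le\big(C|s|+C|t|+R_k^{-1}W(x)\big)|s-t|. \tag{4.7}$$
The functions
$$P_k=2F_k-q_1+R_k^{-2}W_1,\qquad Q_k=q_2-2F_k+R_k^{-2}W_2$$
are nonnegative, and (4.5) yields
$$\frac\kappa2\|J_1'(v)\|_D^2+\int_\Omega P_k(x,Sv)\,dx\le R_k^{-2}\gamma-G_k(Sv),\qquad v\in N, \tag{4.8}$$
$$\frac\kappa2\|J_2'(w)\|_D^2+\int_\Omega Q_k(x,Sw)\,dx\le G_k(Sw)-R_k^{-2}\alpha,\qquad w\in M. \tag{4.9}$$

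*Step 1: a continuum in $N$.* Consider the component of $0$ in the open set $\{v\in N:G_k(Sv)>-\varepsilon_k\}$. On its boundary we have $G_k(Sv)=-\varepsilon_k$. Since (a) fails, this component is not contained in the open unit ball. It therefore contains a path $K_k$ which joins $0$ to the unit sphere within the closed unit ball.

Since $\dim N<\infty$, a renamed subsequence of the $K_k$ converges in the Hausdorff metric to a compact connected set $K\subset N$. This set contains $0$ and a point $v_0$ with $\|v_0\|_D=1$.

Given $v\in K$, choose $v_k\in K_k$ with $v_k\to v$. By (4.8), $J_1'(v_k)\to0$ and $P_k(\cdot,Sv_k)\to0$ in $L^1$. Thus $Sv_k\to v$, and (4.7) shows that
$$J_1'(v)=0,\qquad 2F_k(\cdot,v)\to q_1(v)\ \text{ in }L^1(\Omega),\qquad v\in K. \tag{4.10}$$

*Step 2: small elements of $M$.* Since (b) fails, for all $j,k\ge1$ there is a $w_{jk}\in M$ with $\|w_{jk}\|_D=1/j$ and $G_k(Sw_{jk})<\varepsilon_k$. By (4.9), $J_2'(w_{jk})\to0$ as $k\to\infty$.

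The second term in (4.4) is a compact map of $D$. Hence, along a diagonal subsequence, $w_{jk}\to w_j$ in $D$ for every $j$. As in Step 1,
$$\|w_j\|_D=1/j,\qquad J_2'(w_j)=0,\qquad2F_k(\cdot,w_j)\to q_2(w_j)\ \text{ in }L^1(\Omega). \tag{4.11}$$
By homogeneity and the same compactness, a subsequence of $jw_j$ converges in $D$ and a.e. to some $w_0\in M$ with $\|w_0\|_D=1$ and $J_2'(w_0)=0$. From now on $j$ runs through this subsequence.

*Step 3: the graphs meet.* From (4.7), (4.10), and (4.11) we obtain, for each $v\in K$ and each $j$,
$$|q_1(v(x))-q_2(w_j(x))|\le2C\big(|v(x)|+|w_j(x)|\big)\,|v(x)-w_j(x)|\quad\text{a.e.} \tag{4.12}$$
Fix everywhere finite representatives of a basis of $N$, so that $v\mapsto v(x)$ is linear for each $x$. Using a countable dense subset of $K$, we find a single null set outside which (4.12) holds for all $v\in K$ and all $j$, and $jw_j(x)\to w_0(x)$.

Let $x$ lie outside this set, and suppose that $v_0(x)>0$ and $w_0(x)>0$. For large $j$ we have $0<w_j(x)<v_0(x)$. Since $K$ is connected and contains $0$ and $v_0$, there is a $v\in K$ with $v(x)=w_j(x)$. Then (4.12) gives $b_1=b_2$. In the same way, $v_0(x)<0$ and $w_0(x)<0$ imply $a_1=a_2$. Therefore
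$$(b_2-b_1)v_0^+w_0^+=(a_2-a_1)v_0^-w_0^-=0\quad\text{a.e.} \tag{4.13}$$

*Step 4: the contradiction.* We know that
$$Av_0=b_1v_0^+-a_1v_0^-,\qquad Aw_0=b_2w_0^+-a_2w_0^-.$$
If $v_0^+\ne0$, then $Av_0-b_1v_0\in N$ vanishes on a set of positive measure, so $Av_0=b_1v_0$ by (U). If $v_0^+=0$, then $Av_0=a_1v_0$. In either case $Av_0=\lambda v_0$ with $\lambda\le\lambda_\ell$, and
$$(b_1-\lambda)v_0^+=(a_1-\lambda)v_0^-=0. \tag{4.14}$$
Moreover,
$$0\ge J_1(-v_0)=(\lambda-a_1)\|v_0^+\|^2+(\lambda-b_1)\|v_0^-\|^2.$$
Together with (4.14), this shows that $\lambda\le a_1\le a_2$ and $\lambda\le b_1\le b_2$, whether or not $v_0$ changes sign.

Let $z=(A-\lambda)w_0=(b_2-\lambda)w_0^+-(a_2-\lambda)w_0^-$. By (4.13) and (4.14),
$$zv_0=-(b_2-\lambda)w_0^+v_0^--(a_2-\lambda)w_0^-v_0^+\le0\quad\text{a.e.}$$
But $(z,v_0)=(w_0,(A-\lambda)v_0)=0$. Thus $zv_0=0$ a.e., and $z=0$ by (U). This places $w_0$ in $N\cap M=\{0\}$, which is impossible. □

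The use of orthogonality and unique continuation in Step 4 is familiar from the theory of double resonance [2, 4]. Steps 1–3 make it available when only the primitive is confined between the two bounds and no limits exist.

**Theorem 4.2.** *Assume (A), (B), and (U), and let $\alpha,\gamma$ be given by (4.3). Then $G$ has a Cerami sequence at some level $c\in[\alpha,\gamma]$. Consequently, if $G$ satisfies the Cerami condition at the levels in $[\alpha,\gamma]$, then (4.1) has a solution.*

*Remark 4.3.* In [10, Theorems 6.3 and 6.4] the Cerami sequence is obtained from the additional hypothesis $2F-tf\to\pm\infty$. No hypothesis on $2F-tf$ is needed in Theorem 4.2. On the other hand, [10] allows $f$ to grow superlinearly, and we do not know whether Theorem 4.2 remains true in that case. Corollary 2.2 still applies there.

## 5. Two examples

Step 3 above uses the intermediate value theorem, which has no counterpart for vector-valued functions. The result itself fails for them.

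**Theorem 5.1.** *Let $\Omega$ be any bounded domain. There are an elliptic operator $A$ on $L^2(\Omega,\mathbb R^2)$ and a function $F(x,t)$, $t\in\mathbb R^2$, with $f=\nabla_tF$ uniformly Lipschitz in $t$, such that (A), (B), (U) hold with $\ell=0$, $q_1=\lambda_0|t|^2$, $q_2=\lambda_1|t|^2$, and*
$$\inf_{u\in D}\,(1+\|u\|_D)\|G'(u)\|_D>0.$$
*Thus the Cerami condition holds at every level, but the system (4.1) has no solution.*

*Proof.* Let $\Lambda_1<\Lambda_2$ be the first two Dirichlet eigenvalues of $-\Delta$, and let $\varphi>0$ be the first eigenfunction, with $\|\varphi\|=1$. Put $\rho=(\Lambda_2-\Lambda_1)/2$ and
$$A(u_1,u_2)=(-\Delta u_1,\,-\Delta u_2+\rho u_2),$$
with Dirichlet conditions. Then $\lambda_0=\Lambda_1$, $\lambda_1=\Lambda_1+\rho$, and $N$ is spanned by $(\varphi,0)$. Hence (U) holds.

For $\xi\in\mathbb R^2$, let $X=\xi_1+\xi_2$, $Y=\xi_1-\xi_2$, and
$$g(\xi)=\operatorname{arsinh}\frac{Y}{\sqrt{1+X^2}}.$$
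Then
$$g_Y=\frac1{\sqrt{1+X^2+Y^2}},\qquad g_X=-\frac X{1+X^2}\cdot\frac Y{\sqrt{1+X^2+Y^2}}.$$
So $\nabla g$ is bounded and has a finite Lipschitz constant $L_0$. Also $|g(\xi)|\le1+2|\xi_i|$ for each $i=1,2$. Take $\varepsilon=(\Lambda_2-\Lambda_1)/L_0$ and
$$2F(x,t)=\lambda_0t_1^2+\lambda_1t_2^2-\varepsilon\varphi(x)^2g\big(t/\varphi(x)\big).$$
Then $f$ is uniformly Lipschitz in $t$ and satisfies (A). Hypothesis (B) follows from
$$\varepsilon\varphi^2|g(t/\varphi)|\le\rho t_i^2+(\varepsilon+\varepsilon^2/\rho)\varphi^2,\qquad i=1,2.$$

Write $u=\varphi\xi+z$, where $\xi\in\mathbb R^2$ and $\int\varphi z\,dx=0$. For $\zeta\in D$,
$$(G'(u),\zeta)_D=2\int_\Omega(\nabla z\cdot\nabla\zeta-\Lambda_1z\cdot\zeta)\,dx+\varepsilon\int_\Omega\big(\varphi\nabla g(\xi)+h\big)\cdot\zeta\,dx,$$
where $h=\varphi[\nabla g(\xi+z/\varphi)-\nabla g(\xi)]$ satisfies $|h|\le L_0|z|$. The choice $\zeta=z$ gives
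$$(G'(u),z)_D\ge\int_\Omega(|\nabla z|^2-\Lambda_1|z|^2)\,dx\ge c_1\|z\|_D^2$$
with $c_1>0$. Hence $c_1\|z\|_D\le\|G'(u)\|_D$. The choice $\zeta=(\varphi/2,-\varphi/2)$ now gives
$$\frac{\varepsilon}{\sqrt{1+2|\xi|^2}}\le(G'(u),\zeta)_D+\varepsilon L_0\|z\|\le C_1\|G'(u)\|_D.$$
Since $|\xi|\le\|u\|\le\lambda_0^{-1/2}\|u\|_D$, the theorem follows. □

**Theorem 5.2.** *Let $A=-d^2/dx^2$ on $(0,\pi)$ with Dirichlet conditions, and let $\ell=0$, $q_1=t^2$, $q_2=4t^2$. For each $p>1$ there is an $f$ satisfying (B) and $|f|\le C|t|^p+W(x)$, with $W\in L^2$, for which the conclusion of Theorem 4.1 is false.*

*Proof.* Let $\phi(x)=\sin2x$ and $s_j=j^m$, where $m$ is a large integer. Take $\chi\in C_0^\infty(-1/2,1/2)$ with $0\le\chi\le1=\chi(0)$, and put
$$X(s)=\sum_{j\ge1}\chi\big(j^{2-m}(s-s_j)\big),\qquad2F(x,t)=t^2\big[1+3X(t/\phi(x))\big].$$
The terms of the sum have disjoint supports. Thus $0\le X\le1$, which gives (B), and
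$$X(s_j)=1,\qquad|sX'(s)|\le C|s|^{2/m},\qquad\int_0^\infty X(s)\frac{ds}s<\infty.$$
We have $|f|\le4|t|+C|t|^{1+2/m}|\phi|^{-2/m}$. For large $m$, Young's inequality bounds this by $C(|t|^p+|\phi|^{-1/4})$, as required.

The substitution $s=r/(2\cos x)$ shows that
$$|G(r\sin x)|\le3r^2\int_{|r|/2}^\infty X(s)\frac{ds}s=o(r^2),\qquad |r|\to\infty.$$
Since $SN=N$, alternative (a) fails for every $\varepsilon>0$ and all large $R$.

Next, for $0\le\tau\le1+\pi/2$, let
$$\theta(x)=\min\big\{1,\sqrt j\,(\tau-|x-\pi/2|)^+\big\},\qquad w=\big(s_j+(s_{j+1}-s_j)\theta\big)\phi.$$
These functions $w$ are odd about $\pi/2$. As $\tau$ varies, they form a continuous path in $M$ from $s_j\phi$ to $s_{j+1}\phi$, along which $\|w\|_D\ge s_j\|\phi\|$. The set where $0<\theta<1$ has measure at most $2/\sqrt j$. Hence
$$G(w)=(s_{j+1}-s_j)^2\int_0^\pi\theta'^2\phi^2\,dx+3\int_0^\pi w^2\big[1-X(w/\phi)\big]\,dx\le Cs_j^2/\sqrt j.$$
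Joining these paths to the segment from $0$ to $\phi$, we obtain a path in $M=SM$ from $0$ to infinity along which $G(w)=o(\|w\|_D^2)$. It meets the image under $S$ of every sphere in $M$ centered at $0$. Thus (b) also fails for every $\varepsilon>0$ and all large $R$. □

## 6. Flows

We return to a Banach space $E$ satisfying (1.1). Let $\Pi_N,\Pi_M$ be the projections of the splitting, and let $B_R$ be the closed ball of radius $R$ about $0$. For $G\in C^1(E,\mathbb R)$ and $\varepsilon>0$, write
$$Q_\varepsilon=\{u\in E:\alpha-\varepsilon<G(u)<\gamma+\varepsilon\}.$$
Recall (cf. [7]) that on $\{G'\ne0\}$ there is a locally Lipschitz field $Y_0$ such that
$$\|Y_0(u)\|\le1,\qquad(G'(u),Y_0(u))\ge\tfrac12\|G'(u)\|. \tag{6.1}$$
The following two lemmas put standard arguments in the form we need.

**Lemma 6.1.** *Let $Y:Q_\varepsilon\to E$ be locally Lipschitz, with $\|Y(u)\|\le1+\|u\|$ and $(G',Y)\ge0$. Let $0<\delta<\varepsilon$, and let $\eta:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[\alpha,\gamma]$ and to $0$ outside $(\alpha-\delta,\gamma+\delta)$. Then $\eta(G)Y$, extended by zero, generates a continuous flow $\sigma(t)$, $t\in\mathbb R$, along which $G$ is nondecreasing, and*
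$$e^{-|t|}\le\frac{1+\|\sigma(t)u\|}{1+\|u\|}\le e^{|t|}. \tag{6.2}$$
*If $(G',Y)\ge\varepsilon$ on $Q_\varepsilon$ and $T>(\gamma-\alpha)/\varepsilon$, then*
$$G(u)\le\gamma\ \Rightarrow\ G(\sigma(-T)u)<\alpha,\qquad G(u)\ge\alpha\ \Rightarrow\ G(\sigma(T)u)>\gamma. \tag{6.3}$$

*Proof.* The extended field is locally Lipschitz and grows at most linearly. This gives the global flow, and Gronwall's inequality gives (6.2). If (6.3) failed, some orbit would remain in $\{\alpha\le G\le\gamma\}$ for a time $T$. During that time $G$ would increase by at least $\varepsilon T>\gamma-\alpha$. □

**Lemma 6.2.** *Let $G$ satisfy (1.2), and let $\sigma$ be a continuous flow on $E$. Suppose that for some $R,T>0$,*
$$G(\sigma(-T)v)<\alpha,\quad v\in N\cap B_R,\qquad G(\sigma(T)w)>\gamma,\quad w\in M\cap B_R. \tag{6.4}$$
*Then there are $w\in M$, $v\in N$, and $t\in[0,T]$ such that $\sigma(t)w=v$ and at least one of $v,w$ has norm $R$.*

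*Proof.* Suppose that $\dim N<\infty$. On $N\cap B_R$, the maps $\Pi_N\sigma(-t)$, $0\le t\le T$, join the identity to a map which has no zero, by (1.2) and (6.4). By the homotopy invariance of the Brouwer degree, one of them vanishes at a point $v$ of norm $R$. Take $w=\sigma(-t)v$. If $\dim M<\infty$, use $\Pi_M\sigma(t)$ on $M\cap B_R$ instead. □

## 7. Sequences with a multiplier

We can now prove Theorem 2.1.

*Proof.* Assume that the theorem is false. We claim that there is an $\varepsilon>0$ such that, with $\nu=\mu+\varepsilon$,
$$(1+\|u\|)\|G'(u)\|\ge2\varepsilon,\qquad u\in Q_\varepsilon, \tag{7.1}$$
and
$$\|u\|\,\|G'(u)-\beta\Theta'(u)\|\ge2\varepsilon \tag{7.2}$$
whenever $u\in Q_\varepsilon\cap\mathcal C$, $\|u\|\ge1/\varepsilon$, and $0\le\beta\le\nu(G(u))$.

Indeed, if (7.1) fails for a sequence $\varepsilon_k\to0$, a subsequence of the corresponding points satisfies (a). If (7.2) fails for such a sequence, with points $u_k$ and numbers $\beta_k$, we may assume that $G(u_k)\to c\in[\alpha,\gamma]$ and $\beta_k\to\beta\in[0,\mu(c)]$. By (2.2), we then have (a) if $\beta=0$ and (b) if $\beta>0$. This proves the claim.

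By (2.3), there are $\delta\in(0,\varepsilon)$ and $\theta>0$ such that
$$\int_{\alpha-\delta}^{\gamma+\delta}\frac{ds}{\nu(s)}<\omega-2\theta. \tag{7.3}$$
The set
$$Z=\{u:\|u\|\ge1/\varepsilon,\ \theta\le\Theta(u)\le\omega-\theta\}$$
is closed in $E$ and contained in $\mathcal C$. We construct a locally Lipschitz field $Y$ on $Q_\varepsilon$ such that $\|Y(u)\|\le1+\|u\|$ and
$$(G'(u),Y(u))\ge\varepsilon,\qquad u\in Q_\varepsilon, \tag{7.4}$$
$$(G'(u),Y(u))\ge\nu(G(u))\,(\Theta'(u),Y(u)),\qquad u\in Q_\varepsilon\cap Z. \tag{7.5}$$

Let $u_0\in Q_\varepsilon\cap Z$. By (7.2), the segment
$$\{G'(u_0)-\beta\Theta'(u_0):0\le\beta\le\nu(G(u_0))\}$$
is at distance at least $2\varepsilon/\|u_0\|$ from the origin. Let $\xi$ be the unit vector in the direction of its point of least norm. Every point $z$ of the segment satisfies $(z,\xi)\ge2\varepsilon/\|u_0\|$. Applying this to the two endpoints, we see that
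$$(1+\|u\|)(G'(u),\xi)>\varepsilon,\qquad(G'(u),\xi)>\nu(G(u))(\Theta'(u),\xi) \tag{7.6}$$
in a neighborhood of $u_0$.

If $u_0\in Q_\varepsilon\setminus Z$, take $\xi=G'(u_0)/\|G'(u_0)\|$. By (7.1), the first inequality in (7.6) holds in a neighborhood of $u_0$ which does not meet $Z$.

Let $\{\rho_i\}$ be a locally finite, locally Lipschitz partition of unity on $Q_\varepsilon$ subordinate to these neighborhoods, with corresponding vectors $\xi_i$. Then $Y(u)=(1+\|u\|)\sum\rho_i(u)\xi_i$ satisfies (7.4) and (7.5).

Let $\sigma$ and $T$ be given by Lemma 6.1, and choose $R$ so that $e^{-T}(1+R)\ge1+1/\varepsilon$. By (6.3) and Lemma 6.2, there is an orbit segment $u(s)=\sigma(s)w$, $0\le s\le t\le T$, which starts in $M$, ends in $N$, and has an endpoint of norm $R$. By (6.2), it lies in $\{\|u\|\ge1/\varepsilon\}$. Since $M\cap N=\{0\}$, it is not stationary. Therefore $\alpha-\delta<G<\gamma+\delta$ along it.

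The function $\Theta(u(s))$ passes continuously from $0$ to a value $\ge\omega$. Hence there are $s_0<s_1$ such that $u(s)\in Z$ on $[s_0,s_1]$, with $\Theta(u(s_0))=\theta$ and $\Theta(u(s_1))=\omega-\theta$. By (7.5),
$$\omega-2\theta=\int_{s_0}^{s_1}\frac{d}{ds}\Theta(u(s))\,ds\le\int_{s_0}^{s_1}\frac{\frac d{ds}G(u(s))}{\nu(G(u(s)))}\,ds\le\int_{\alpha-\delta}^{\gamma+\delta}\frac{ds}{\nu(s)}.$$
This contradicts (7.3). □

## 8. The remaining proofs

We begin with Theorem 2.3.

*Proof.* Since one of the subspaces is finite dimensional, the supremum in (2.1) is attained at unit vectors $v_0\in N$ and $w_0\in M$. By maximality, a vector of $N$ orthogonal to $v_0$ is also orthogonal to $w_0$, and a vector of $M$ orthogonal to $w_0$ is also orthogonal to $v_0$. Thus the orthogonal projection $\Pi$ onto the plane spanned by $v_0,w_0$ maps $N$ to $\mathbb Rv_0$ and $M$ to $\mathbb Rw_0$. Choose orthonormal coordinates in this plane so that these two lines are $y=\pm x\tan(\omega/2)$.

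We have $(1+\tau^2)^2<4+\tau^2$ in a neighborhood of $[-1,1]$. Hence there is a smooth increasing function $h$, equal to $\arctan\tau$ on $[-1,1]$, such that
$$h'(\tau)^2\min\{4+\tau^2,(1+\tau^2)^2\}\ge1,\qquad\tau\in\mathbb R. \tag{8.1}$$
Put
$$k=\sqrt{x^2+1/4},\qquad\tau=y/k,\qquad s=x^2/k^2\in[0,1),\qquad g(x,y)=h(\tau).$$
On the two lines we have $|\tau|\le\tan(\omega/2)\le1$, so $|g|\le\omega/2$ there.

Since $|\nabla g|^2=h'(\tau)^2(1+\tau^2s)/k^2$ and $1/k^2=4(1-s)$, we find
$$(1+x^2+y^2)|\nabla g|^2=h'(\tau)^2\,(4+\tau^2-3s)(1+\tau^2s).$$
The product of the last two factors is concave in $s$. It equals $4+\tau^2$ at $s=0$ and $(1+\tau^2)^2$ at $s=1$. By (8.1), the right-hand side is at least $1$.

Consequently, $G_0=g\circ\Pi$ satisfies $|G_0|\le\omega/2$ on $M\cup N$ and $(1+\|u\|)\|G_0'(u)\|\ge1$ on $E$. Define $\zeta:\mathbb R\to\mathbb R$ by
$$\int_\alpha^{\zeta(t)}\frac{dr}{\mu(r)}=t+\frac\omega2.$$
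Then $\zeta'=\mu(\zeta)$, $\zeta(-\omega/2)=\alpha$, and $\zeta(\omega/2)\le\gamma$. The functional $G=\zeta\circ G_0$ has the required properties. If $\mu$ is constant, $\zeta$ is affine and $G$ is smooth. □

Next we prove Theorem 3.2.

*Proof.* If (b) fails, then $(1+r)\psi(r)$ is bounded, and the functional of Theorem 3.1 violates (a).

Suppose that (b) holds and that some $G$ violates (a). Then $\|G'(u)\|\ge2\varepsilon\psi(\|u\|)$ on $Q_\varepsilon$ for some $\varepsilon>0$. Let $\sigma$ be the flow of Lemma 6.1 for $Y=Y_0$. Its speed is at most $1$. Since $\Pi_M,\Pi_N$ are bounded, there is a $c_0\in(0,1]$ such that
$$\|v-w\|\ge c_0\max(\|v\|,\|w\|),\qquad v\in N,\ w\in M.$$
By (b), we can choose $R$ so that $T=c_0R/2$ satisfies $\varepsilon T\psi(2R)>\gamma-\alpha$.

Orbits starting in $B_R$ remain in $B_{2R}$ for $|t|\le T$. There $G$ increases at a rate of at least $\varepsilon\psi(2R)$ as long as $\alpha\le G\le\gamma$. Thus (6.4) holds. The points given by Lemma 6.2 then satisfy $c_0R\le\|v-w\|\le T=c_0R/2$, a contradiction. □

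Finally, we prove Theorem 4.2.

*Proof.* If $G$ has no Cerami sequence at any level in $[\alpha,\gamma]$, then (7.1) holds in $E=D$ for some $\varepsilon>0$. Lemma 6.1, with $Y=(1+\|u\|_D)Y_0$, provides a flow $\sigma$ and a time $T$ satisfying (6.2) and (6.3). Put
$$\tau(t)=S^{-1}\sigma(-t)S,\qquad h_t(v)=\Pi_N\tau(t)v,\qquad v\in N,\ 0\le t\le T.$$
Then $h_0$ is the identity, and $h_t(v)=0$ precisely when $\sigma(-t)Sv\in SM$. By (4.6) and (6.3),
$$h_T(v)\ne0,\qquad v\in N. \tag{8.2}$$
Apply Theorem 4.1 with $R$ so large that its alternative (a) gives $G\circ S<\alpha$ on $\partial U$, and its alternative (b) gives $G\circ S>\gamma$ on $\Sigma=\{w\in M:\|w\|_D=r\}$.

In case (a), we have $G(\sigma(-t)Sv)<\alpha$ for $v\in\partial U$ and $0\le t\le T$. By (4.6), $h_t$ does not vanish on $\partial U$. Hence $\deg(h_T,U,0)=1$, contrary to (8.2).

In case (b), we have $G(\sigma(-t)Sv)\le\gamma$ for all $v\in N$ and $0\le t\le T$, so $\tau(t)N$ does not meet $\Sigma$. The set
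$$O=\{(t,v)\in[0,T]\times N:\|\tau(t)v\|_D<r\}$$
is relatively open. It is bounded, by (6.2) and the bi-Lipschitz property of $S$. On its relative boundary $\|\tau(t)v\|_D=r$, and there $h_t(v)\ne0$, since otherwise $\tau(t)v\in\Sigma$. Let $O_t$ denote the slices of $O$. The homotopy invariance of the degree for variable domains gives
$$\deg(h_T,O_T,0)=\deg(I,O_0,0)=1.$$
This again contradicts (8.2). □
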